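# Ordinal Graphical Models beyond Exponential Families: Compatibility at High Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Besag's construction builds a graphical model from its node-conditional distributions, provided that these belong to exponential families. Suggala, Yang and Ravikumar (2017) asked whether it extends to the cumulative ratio and continuation ratio models for ordinal data, and found that exact consistency fails. We show that the obstruction vanishes as the number of neighbors grows. For a general class of smooth one-parameter families, including both ordinal models and the Student $t$ location families, we give an explicit joint distribution with one parameter per edge. For exponential families it is Besag's model. When each node has $d$ neighbors whose combined effect is of constant order, its node-conditionals are within $O(d^{-1/2})$ of the prescribed family, uniformly in the number of variables. For the two ordinal models with at least four categories, we prove that no distribution with dependence spread in this way achieves a better rate. We also prove that, in the same regime, every exact Markov random field on a triangle-free graph has error bounded away from zero.

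## 1. Introduction

A convenient way to specify a multivariate distribution is to say how each variable depends on the others. Besag (1974) showed that node-conditionals from exponential families fit together into a pairwise Markov random field (MRF). Yang et al. (2012; 2015) developed this into a general framework for high-dimensional graphical models. Hardouin & Yao (2008) and Tansey et al. (2015) treated vector parameters. All of these constructions require exponential families.

This requirement is restrictive for ordinal data. There are three classical logit models for an ordinal response: the *cumulative ratio* (or proportional odds), *continuation ratio* and *consecutive ratio* models. Only the last is an exponential family. Suggala et al. (2017) asked whether the framework nevertheless extends to the first two. They gave negative results for pairwise cumulative ratio MRFs and for continuation ratio MRFs. They then studied two substitutes, a consecutive ratio MRF and a quantized latent Gaussian model. Recent work on ordinal MRFs continues to use exponential family conditionals (Arena & Marsman, 2026; Chen et al., 2026).

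Outside exponential families, earlier work is of three kinds. Exactly compatible specifications are known for special families, such as Pareto conditionals (Arnold et al., 2001). There are methods for finding the most nearly compatible joint distribution for a given list of conditionals (Arnold & Gokhale, 1998; Kuo et al., 2017). Finally, one can run a Gibbs sampler on incompatible conditionals and study its limit (Heckerman et al., 2000; Liu et al., 2014). To our knowledge, none of these works determines how closely a general non-exponential family can be realized by a high-dimensional distribution with substantial dependence.

In this paper we answer that question. In the first part, we extend Besag's construction to curved families. The sufficient statistic of each node is replaced by a *score*, evaluated at a location parameter that is itself a weighted sum of the neighboring scores. Theorem 1 bounds the error in each node-conditional of the resulting distribution by a constant times

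$$(\text{curvature of the family})\times(\text{largest edge weight}).$$

With $d$ edges of weight about $d^{-1/2}$ at each node, this error tends to zero, although the conditionals keep fluctuating by a constant amount.

In the second part, we prove lower bounds for the two ordinal models. Among distributions whose dependence is spread over $d$ neighbors, the best error has order $d^{-1/2}$. If the distribution must also be exactly Markov on a triangle-free graph, the error does not tend to zero (Theorems 2 and 3).

Several ingredients come from elsewhere. Our normal form for a family rests on Efron's (1975) statistical curvature and the natural parameter of the exponential connection (Amari, 1982). Scores are used to drive time-varying parameters by Creal et al. (2013). The main error term is an analogue of the Onsager reaction term for spin glasses (Thouless et al., 1977; Opper & Winther, 2001). We control it by single-site resampling, in the manner of Chatterjee (2007).

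## 2. Multivariate Score based Models

We write $\|f\|_{\rm osc}=\sup f-\inf f$. Dots denote derivatives in $\mu$. The configuration $y^{s\to x}$ is $y$ with coordinate $s$ replaced by $x$.

### 2.1. Univariate Curved Families

For each node $s\in[p]$, fix a family of positive densities on an arbitrary sample space,

$$q_s(y\mid\mu)=\exp\{\ell_s(y,\mu)-A_s(\mu)\},\qquad \mu\in\mathbb R,$$

where $\ell_s$ is measurable and is $C^4$ in $\mu$. The families may differ between nodes. We assume the following for all $s$ and $\mu$.

**(C-1)** $\|\dot\ell_s(\cdot,\mu)\|_{\rm osc}\le1$. The second, third and fourth $\mu$-derivatives of $\ell_s$ are bounded in absolute value by some $\kappa\in[0,1]$.

**(C-2)** Under $q_s(\cdot\mid\mu)$, we have $\mathbb E[\ddot\ell_s]=0$ and $\mathbb E[\ddot\ell_s\dot\ell_s]=0$.

Condition (C-2) is a normalization. Its first equation is arranged by the choice of $A_s$, and its second by the choice of parameter. Condition (C-1) asks for bounded derivatives in that parameter, and the constant 1 only sets its scale.

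In this normal form, Efron's curvature is $(\mathbb E\ddot\ell_s^2)^{1/2}/\operatorname{Var}(\dot\ell_s)$. The case $\kappa=0$ is that of an exponential family.

The ordinal models of interest have $Y\in\{0,\dots,M\}$, fixed cut-points $\theta_j$, and a location $\eta\in\mathbb R$:

$$\log\frac{\mathbb P(Y\le j)}{\mathbb P(Y>j)}=\theta_j-\eta\quad\text{(cumulative)},\qquad \log\frac{\mathbb P(Y=j)}{\mathbb P(Y>j)}=\theta_j-\eta\quad\text{(continuation)}.$$

Here $0\le j<M$, and the cumulative cut-points are strictly increasing.

**Proposition 1.** *After a smooth bijective change of parameter, the following families satisfy (C-1) and (C-2):*

*(a) every cumulative ratio model and every continuation ratio model;*

*(b) every symmetric location family on $\mathbb R$ whose log density has bounded continuous derivatives of orders one to four, including the logistic, Cauchy and Student $t$ families.*

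The proof is in Appendix A.

### 2.2. Joint Distributions via Self-Consistent Scores

Let $J$ be a symmetric $p\times p$ matrix with zero diagonal. Its nonzero entries are the edges of the graph, and $\|J\|$ is its operator norm. Suppose that $\kappa\|J\|\le1/2$. For each configuration $y$, define locations $\mu(y)$ and scores $u(y)$ by

$$\mu_s=\sum_tJ_{st}u_t,\qquad u_s=\dot\ell_s(y_s,\mu_s).\tag{1}$$

The map $\mu\mapsto J\dot\ell(y,\mu)$ is a contraction. So (1) has a unique solution, which fixed point iteration finds at a geometric rate. We define

$$\mathbb P_J(y)\propto e^{H(y)},\qquad H(y)=\sum_s\ell_s(y_s,\mu_s(y))-\tfrac12u(y)^\top Ju(y).\tag{2}$$

For fixed $p$, the functions $\mu$, $u$ and $H-\sum_s\ell_s(y_s,0)$ are bounded. Hence (2) is normalizable.

**Contrast with exponential family MRFs:** If $\ell_s(y,\mu)=\mu T_s(y)+B_s(y)$, then $u_s=T_s(y_s)$ and

$$H(y)=\sum_sB_s(y_s)+\sum_{s<t}J_{st}T_s(y_s)T_t(y_t).$$

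This is Besag's model, and includes the consecutive ratio MRF. For a curved family, the location of a node depends only on the scores of its neighbors, but those scores depend weakly on more distant variables. So (2) is generally not exactly Markov. Theorem 2(b) shows that this cannot be avoided in general.

### 2.3. Theoretical Properties

We measure the error at node $s$ by

$$e_s(y)=\Big\|\log\frac{\mathbb P_J(\cdot\mid y_{\setminus s})}{q_s(\cdot\mid\mu_s(y))}\Big\|_{\rm osc}.$$

This bounds the absolute log ratio of the two densities at every point. For any positive density $\mathbb P$ and $s\ne t$, define the conditional log odds ratios

$$K_{st}(x,x')=\log\frac{\mathbb P(y^{s\to x,\,t\to x'})\,\mathbb P(y)}{\mathbb P(y^{s\to x})\,\mathbb P(y^{t\to x'})},\qquad \|K_{st}\|_\infty=\sup_{x,x'}|K_{st}(x,x')|.$$

Also put $a_s(x)=\dot\ell_s(x,\mu_s(y))-u_s(y)$. Both $K_{st}$ and $a_s$ depend on $y$.

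**Theorem 1.** *For every $L>0$ there are $c,C>0$, depending only on $L$, with the following property. Suppose that (C-1) and (C-2) hold, $\|J\|\le L$ and $\kappa\|J\|\le c$. Let $Y\sim\mathbb P_J$, and put*

$$b=\max_s\Big(\sum_tJ_{st}^4\Big)^{1/2}\le\|J\|\max_{s,t}|J_{st}|.$$

*(a) For every node $s$,*

$$\big(\mathbb E\,e_s(Y)^2\big)^{1/2}\le C\kappa b.$$

*The same bound holds if $\mu_s(y)$ in the definition of $e_s$ is replaced by $\mu_s(y^{s\to x_0})$ for any fixed $x_0$. This location is a function of $y_{\setminus s}$ alone.*

*(b) For every pair $s\ne t$,*

$$\big(\mathbb E\,\|K_{st}-J_{st}\,a_s\otimes a_t\|_\infty^2\big)^{1/2}\le C\kappa b.$$

Part (a) gives node-conditionals of the form sought by Suggala et al. (2017), up to an explicit error. Part (b) identifies $J_{st}$ as a conditional log odds ratio per unit of score.

The constants do not depend on $p$, the degree or the sample spaces. There is no mixing assumption, and $\|J\|$ may be large if the curvature is small enough.

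**Proof Sketch:** Changing $y_s$ changes the neighboring scores, which feed back into $\mu_s$. The main contribution to $e_s$ is this feedback, whose leading term is $\sum_tJ_{st}^2\ddot\ell_t$. This sum can have constant size at particular configurations. However, if the conditionals are nearly correct, then (C-2) makes each $\ddot\ell_t$ nearly centered and nearly orthogonal to $u_t$. This gives an inequality bounding the typical feedback by $O(b)$ plus a small multiple of itself. Appendix B contains the proof.

## 3. Limits of Compatibility for Ordinal Models

In this section all nodes share one cumulative ratio or continuation ratio family, with $M\ge3$, in the normal form of Proposition 1.

### 3.1. Distributions with Spread Dependence

Let $\mathcal V$ be $\mathbb R^{M+1}$ modulo constants, with the norm $\|\cdot\|_{\rm osc}$. The family traces a curve $\Gamma=\{\lambda(\mu):\mu\in\mathbb R\}$ in $\mathcal V$, where $\lambda(\mu)=\ell(\cdot,\mu)$. For a positive distribution $\mathbb P$ on $\{0,\dots,M\}^p$, set

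$$\Lambda_s=\log\mathbb P(\cdot\mid Y_{\setminus s})\in\mathcal V,\qquad \xi_s=\operatorname{dist}(\Lambda_s,\Gamma),\qquad \operatorname{Inc}(\mathbb P)=\Big(\frac1p\sum_s\mathbb E\xi_s^2\Big)^{1/2}.$$

Thus the *incompatibility* $\operatorname{Inc}(\mathbb P)$ allows the best possible location function at every node.

In both models, $q(0\mid\mu)$ is a diffeomorphism from $\mathbb R$ onto $(0,1)$. For $z\in\mathcal V$, define $\nu(z)$ by $q(0\mid\nu(z))=e^{z_0}/\sum_je^{z_j}$. The map $\nu$ is smooth, and $\nu(\lambda(\mu))=\mu$.

Call $\mu$ *regular* if $\dot\ell(\cdot,\mu)$, $\ddot\ell(\cdot,\mu)$ and $\dot\ell(\cdot,\mu)^2$ are linearly independent in $\mathcal V$.

**Proposition 2.** *All but finitely many $\mu$ are regular.*

The proof is in Appendix A.

Product distributions can have zero incompatibility, so a lower bound must require dependence. Fix $c_1,c_2>0$ and a compact set $U\subset\mathcal V$ on which $\nu$ takes only regular values. We say that $\mathbb P$ is *spread* on a $d$-regular graph $G$ if the following hold.

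**(S-1)** $\|K_{st}\|_\infty\le c_2/\sqrt d$ for all $s\ne t$ and all configurations.

**(S-2)** $\dfrac1p\displaystyle\sum_s\sum_{t\sim s}\mathbb E\big[\|K_{st}\|_\infty^2\,\mathbb 1\{\Lambda_s,\Lambda_t\in U\}\big]\ge c_1$.

So each interaction is weak, while the total squared interaction at a typical node is bounded below.

### 3.2. Lower Bounds

**Theorem 2.** *There are $c>0$ and $d_0$, depending only on the family, $c_1$, $c_2$ and $U$, such that the following hold whenever $\mathbb P$ is spread on a $d$-regular graph $G$ with $d\ge d_0$.*

*(a) $\operatorname{Inc}(\mathbb P)\ge c/\sqrt d$.*

*(b) If $G$ is triangle-free and $\mathbb P$ is Markov with respect to $G$, then $\operatorname{Inc}(\mathbb P)\ge c$.*

Part (a) allows interactions of every order. The proof is in Appendix C.

### 3.3. A Matching Construction

**Theorem 3.** *There are $\tau,c_1,c_2,C>0$ and a set $U$ as above, depending only on the family, with the following property. Let $d\ge3$, and let $G$ be a $d$-regular bipartite graph of girth at least $2\log_2d+2$. Then there is a distribution of the form (2), with $J_{st}=\pm\tau/\sqrt d$ on the edges of $G$ and zero elsewhere, such that:*

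*(a) $\mathbb P_J$ is spread on $G$, and $\operatorname{Inc}(\mathbb P_J)\le C/\sqrt d$;*

*(b) $\|K_{st}\|_\infty\le C/d$ for every non-adjacent pair and every configuration;*

*(c) $p^{-1}\sum_s\operatorname{Var}(\tanh\mu_s)\ge1/C$.*

Such graphs exist for every $d$: take bipartite double covers of the regular graphs of large girth of Erdős & Sachs (1963). The proof is in Appendix D.

By Theorem 2(a), the rate in (a) is optimal among spread distributions. Part (b) is an approximate pairwise Markov property. Part (c) shows that the locations do not settle to constants, so the small error does not come from staying near a single point of $\Gamma$.

**Scope:** The construction requires $\kappa\|J\|$ to be small, and the lower bounds are proved only for the two logit models with $M\ge3$. We do not prove guarantees for estimating $J$ from samples.

## Appendix

## A. Proofs of Propositions 1 and 2

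**Proof of Proposition 1.** (a) Let $l=\log q$, and use subscripts for derivatives. Let $\mathcal R$ be the set of rational functions of $e^\eta$ that are bounded on $\mathbb R$. This set is closed under $d/d\eta$, and derivatives of its members are $O(e^{-|\eta|})$. Each probability $q(j\mid\eta)$ is a positive rational function of $e^\eta$, so $l_\eta(j,\cdot)\in\mathcal R$.

Put $\gamma=\mathbb E[l_\eta l_{\eta\eta}]/\mathbb E[l_\eta^2]$. In both models, $\mathbb 1\{Y=0\}$ follows a logistic regression. Its Fisher information gives

$$\mathbb El_\eta^2\ge q(0\mid\eta)(1-q(0\mid\eta))\ge ce^{-|\eta|}.$$

By Cauchy–Schwarz, $|\gamma|=O(e^{-|\eta|/2})$. So $\gamma$ is integrable and belongs to $\mathcal R$.

Define $\mu$ by $d\mu/d\eta=B\exp\int_0^\eta\gamma$, for a constant $B>0$. This function is bounded above and away from zero, and has bounded derivatives. Hence all $\mu$-derivatives of $l$ are bounded. Moreover,

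$$l_{\mu\mu}=(l_{\eta\eta}-\gamma l_\eta)(d\mu/d\eta)^{-2},\qquad\text{so}\qquad\mathbb E[l_\mu l_{\mu\mu}]=0.$$

Choose $A$ with $\ddot A=-\mathbb El_{\mu\mu}$, and set $\ell=l+A$. Since $\mathbb El_\mu=0$, condition (C-2) holds. Taking $B$ large gives (C-1).

(b) Here $l_\mu$ is odd and $l_{\mu\mu}$ is even in $y-\mu$. Taking the constant $\ddot A=-\mathbb El_{\mu\mu}$ gives (C-2). Rescaling $\mu$ gives (C-1). ∎

**Proof of Proposition 2.** Regularity does not depend on the parameter or on $A$. It holds if the points $(l_\eta(j),l_{\eta\eta}(j))$, $0\le j\le M$, have distinct first coordinates and do not lie on the graph of a polynomial of degree at most two.

In the cumulative model, let $q_j=\mathbb P(Y=j)$ and $F_j=\mathbb P(Y\le j)$. Then $l_\eta(j)=F_j+F_{j-1}-1$. In the continuation model, let $h_j=\mathbb P(Y=j\mid Y\ge j)$. Then $l_\eta(j)=\sum_{i\le j}h_i-1$. Both sequences are strictly increasing.

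We have $\partial_\eta F_j=-F_j(1-F_j)$, and likewise for $h_j$. So the second divided differences of the points $j-1,j,j+1$ in the two models are

$$\frac{q_{j-1}+q_{j+1}}{q_{j-1}+2q_j+q_{j+1}}\qquad\text{and}\qquad\frac{h_{j+1}-h_j}{h_{j+1}+h_j}.$$

As $\eta\to\infty$, both tend to 1 for $j=M-1$. Since $M\ge3$, both have a limit below 1 for $j=1$. The difference between these two divided differences is therefore a nonzero rational function of $e^\eta$, and has finitely many zeros. ∎

## B. Proof of Theorem 1

Write $\varepsilon=\|J\|$ and $\delta=\kappa\varepsilon$. In this appendix, the constants in $\lesssim$ and $O(\cdot)$ depend only on $L$, and $\delta$ is sufficiently small in terms of $L$. The symbol $\circ$ denotes entrywise products and powers, and $\mathbf 1_r$ is the $r$th coordinate vector.

At a configuration $y$, let $D$ and $\dot D$ be the diagonal matrices with entries $D_w=\partial_\mu^2\ell_w(y_w,\mu_w)$ and $\dot D_w=\partial_\mu^3\ell_w(y_w,\mu_w)$. Define

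$$R=(I-JD)^{-1}J=J+RDJ,\qquad\chi_r=\|R_r\|_4^2+|R_{rr}|,$$

where $R_r$ is the $r$th column of $R$. The matrix $R$ is symmetric, $\|R\|\le2\varepsilon$, and $\chi_r\lesssim1$.

We use the Schur test: the operator norm of a matrix is at most the geometric mean of its largest absolute row sum and its largest absolute column sum.

### B.1. Changing one coordinate

Let $y'$ differ from $y$ only at $r$. Primes denote quantities evaluated at $y'$. Put

$$h=\mu'-\mu,\qquad\Delta=D'-D,\qquad a=a_r(y'_r).$$

By (C-1), we have $|a|\le1$, $|\Delta_r|\le2\kappa$, and $|\Delta_w|\le\kappa|h_w|$ for $w\ne r$. The resolvent identity is

$$R'-R=R\Delta R'=R'\Delta R.\tag{3}$$

**Lemma 1.**

*(i) $\|h\|_2\le2\varepsilon$, $\ \|h\|_4^2\lesssim\chi_r$, and $\|h-aR_r\|_2\lesssim\delta\chi_r$.*

*(ii) $\|R'_r-R_r\|_2\lesssim\delta\chi_r$, and $\|(\Delta_w-a\dot D_wR_{wr})_{w\ne r}\|_2\lesssim\kappa\chi_r$.*

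*(iii) Choose one such modification of $y$ for each $r$. Let $N$ and $N'$ be the matrices whose $r$th columns are the corresponding vectors $h$ and $R'_r$. Then $\|N\|,\|N'\|\le4\varepsilon$.*

*(iv) $e_r(y)\lesssim|R_{rr}|+\delta\chi_r$.*

*Proof.* (i) Let $\tilde a=\dot\ell_r(y'_r,\mu'_r)-\dot\ell_r(y_r,\mu'_r)$, so that $|\tilde a|\le1$. Equation (1) gives $\|h\|_2\le\varepsilon(\kappa\|h\|_2+1)$, and hence $\|h\|_2\le2\varepsilon$. By Taylor's theorem, $u'-u=Dh+g+\tilde a\mathbf 1_r$ with $|g_w|\le\kappa h_w^2/2$. Therefore

$$h=\tilde aR_r+Rg,\qquad\|Rg\|_2\le\delta\|h\|_4^2.\tag{4}$$

It follows that $\|h\|_4\le\|R_r\|_4+2\delta\varepsilon\|h\|_4$. So $\|h\|_4\le2\|R_r\|_4$ and $|h_r|\lesssim\chi_r$. Finally, $|\tilde a-a|\le2\kappa|h_r|$, which allows $\tilde a$ to be replaced by $a$ in (4).

(ii) By (3),

$$\|R'_r-R_r\|_2\le2\varepsilon\big(2\kappa|R_{rr}|+\kappa\|h\|_4\|R_r\|_4\big)\lesssim\delta\chi_r.$$

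The second bound follows from (i) and from $|\Delta_w-\dot D_wh_w|\le\kappa h_w^2/2$ for $w\ne r$.

(iii) The matrix whose columns are the vectors $g$ has absolute column sums at most $2\kappa\varepsilon^2$, and absolute row sums at most $\kappa\|N\|^2/2$. Its norm is thus at most $\delta\|N\|$. By (4), $\|N\|\le2\varepsilon+2\varepsilon\delta\|N\|$, which gives the first bound.

By (3), $N'=R+RZ$, where $|Z_{wr}|\le\kappa(2\cdot\mathbb 1\{w=r\}+|N_{wr}|)|N'_{wr}|$. The Schur test and Cauchy–Schwarz give $\|Z\|\le\kappa(2+\|N\|)\|N'\|$. Thus $\|N'\|\le2\varepsilon+O(\delta)\|N'\|$, which gives the second bound.

(iv) Since $J$ is symmetric, $u'^\top Ju'-u^\top Ju=(u+u')\cdot h$. Hence

$$H(y')-H(y)-\ell_r(y'_r,\mu_r)+\ell_r(y_r,\mu_r)=\sum_w\Big[\ell_w(y'_w,\mu'_w)-\ell_w(y'_w,\mu_w)-\tfrac12(u_w+u'_w)h_w\Big].$$

For $w\ne r$, the summand is the error of the trapezoid rule, and has size at most $\kappa|h_w|^3/12$. For $w=r$, there is an additional term $ah_r/2$. So the right side is

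$$O(|h_r|+\kappa\|h\|_2\|h\|_4^2)=O(|R_{rr}|+\delta\chi_r),$$

uniformly in $y'_r$. ∎

### B.2. The feedback is small under $\mathbb P_J$

**Lemma 2.** *For all $s,t$, including $s=t$, we have $\mathbb E(R_{st}-J_{st})^2\lesssim\kappa^2b^2$ and $\mathbb E\chi_s^2\lesssim b^2$.*

*Proof.* Fix $s,t$ and define

$$\omega=R_s-J_s=RDJ_s,\qquad\phi=\omega^{\circ3}+\omega_t\mathbf 1_t,\qquad F=R\phi,\qquad\Phi=\phi\cdot\omega=\|\omega\|_4^4+\omega_t^2.$$

Then

$$\Phi=\sum_rJ_{sr}D_rF_r,\qquad\|F\|_2\lesssim\varepsilon\sqrt\Phi.$$

Also put $X^2=\sum_rJ_{sr}^2\chi_r^2$ and $\bar\chi=b+\chi_s+\chi_t$. Note that $\|\omega\|_4^2\lesssim\bar\chi$.

**Step 1: Resampling.** Given $Y$, draw $Y'_r$ from $\mathbb P_J(\cdot\mid Y_{\setminus r})$, separately for each $r$. In a term indexed by $r$, the primes and the quantities $h,\Delta,a$ refer to this modification of coordinate $r$. Each modified configuration has law $\mathbb P_J$, so

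$$\mathbb E\Phi=\sum_rJ_{sr}\mathbb E[D'_rF'_r].$$

By Lemma 1(iv), the conditional law of $Y'_r$ has density $1+O(\chi_r)$ relative to $q_r(\cdot\mid\mu_r)$. By Lemma 1(i), $D'_r=\ddot\ell_r(Y'_r,\mu_r)+O(\kappa\chi_r)$. Condition (C-2) therefore gives

$$|\mathbb E[D'_r\mid Y]|+|\mathbb E[aD'_r\mid Y]|\lesssim\kappa\chi_r.$$

Set $B_r=\sum_{w\ne r}\dot D_wR_{wr}^2F_w$, which is a function of $Y$. We obtain

$$\mathbb E\Phi\lesssim\kappa\,\mathbb E\sum_r|J_{sr}|\Big(\chi_r|F_r|+\chi_r|B_r|+|F'_r-F_r-aB_r|\Big).\tag{5}$$

With $\zeta=\omega'-\omega$, write $F'_r-F_r-aB_r=\mathrm I_r+\mathrm{II}_r+\mathrm{III}_r$, where

$$\mathrm I_r=(R'_r-R_r)\cdot\phi-aB_r,\qquad\mathrm{II}_r=\sum_wR'_{wr}\big((\omega'_w)^3-\omega_w^3\big),\qquad\mathrm{III}_r=R'_{tr}\zeta_t.$$

The bounds in the next two steps hold for every outcome.

**Step 2: The terms involving $F$.** Let $\bar F_r\ge0$ be given by $\bar F_r^2=F_r^2+\sum_w(R_{wr}^2+h_w^2)F_w^2$. Then $|F_r|+|B_r|\lesssim\bar F_r$. By Lemma 1(iii), $\|\bar F\|_2\lesssim\|F\|_2$. By (3),

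$$\mathrm I_r=\Delta_rR'_{rr}F_r+\sum_{w\ne r}\Big[\Delta_w(R'_{wr}-R_{wr})+(\Delta_w-a\dot D_wR_{wr})R_{wr}\Big]F_w.$$

Lemma 1(ii) and Cauchy–Schwarz give $|\mathrm I_r|\lesssim\chi_r\bar F_r$. Hence

$$\sum_r|J_{sr}|\big(\chi_r|F_r|+\chi_r|B_r|+|\mathrm I_r|\big)\lesssim\varepsilon X\sqrt\Phi.\tag{6}$$

**Step 3: The terms involving $\zeta$.** Define nonnegative vectors $m,k$ and a vector $n$ by

$$m_r^2=R_{rs}^2+R_{rt}^2+\sum_wh_w^2(R_{ws}^2+R_{wt}^2),\qquad k_r^2=\sum_w(R'_{wr})^2\omega_w^4,\qquad n=R\dot D(R_s\circ R_t).$$

By Lemma 1(iii), the matrices $N^{\circ2}$ and $(N')^{\circ2}$ have bounded row and column sums. Therefore

$$\|m\|_2\lesssim\varepsilon,\qquad\|m\|_4^2\lesssim\bar\chi,\qquad\|k\|_2\lesssim\bar\chi,\qquad\|n\|_2\lesssim\kappa\bar\chi.$$

We have $\|\Delta R_s\|_2+\|\Delta R_t\|_2\lesssim\kappa m_r$. By (3), it follows that $\|\zeta\|_2\lesssim\kappa m_r$ and $|R'_{tr}|\lesssim m_r$. Thus

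$$|\mathrm{II}_r|\lesssim\sum_w|R'_{wr}|\big(\omega_w^2|\zeta_w|+|\zeta_w|^3\big)\lesssim\kappa m_r(k_r+m_r^2).$$

Next, (3) gives $\zeta_t=\sum_wR_{wt}\Delta_w(R_{ws}+\zeta_w)$. The part containing $\zeta_w$ is $O(\kappa m_r^2)$. In the other part, replace $\Delta_w$ by $a\dot D_wR_{wr}$, which produces $an_r$. The replacement costs $O(\kappa m_r^2)$ at $w=r$. By Lemma 1(ii), it costs $O(\kappa\chi_r\bar\chi)$ in total over $w\ne r$. So

$$|\mathrm{III}_r|\lesssim m_r\big(|n_r|+\kappa m_r^2+\kappa\chi_r\bar\chi\big).$$

Since $\|J_s\|_4\le b^{1/2}$, Hölder's inequality yields

$$\sum_r|J_{sr}|\big(|\mathrm{II}_r|+|\mathrm{III}_r|\big)\lesssim\kappa b^{1/2}\bar\chi^{3/2}+\delta\bar\chi X.\tag{7}$$

**Step 4: Closing the inequality.** Let $Q=b+\max_r(\mathbb E\chi_r^2)^{1/2}$, which is finite. Then $\mathbb EX^2\le\varepsilon^2Q^2$ and $\mathbb E\bar\chi^2\lesssim Q^2$. Substituting (6) and (7) in (5) gives

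$$\mathbb E\Phi\lesssim\delta Q(\mathbb E\Phi)^{1/2}+\kappa^2b^{1/2}Q^{3/2}+\delta^2Q^2.$$

Consequently, for all $s,t$,

$$\mathbb E\Phi\lesssim\delta^2Q^2+\kappa^2b^{1/2}Q^{3/2}.\tag{8}$$

For $t=s$, we have $\chi_s^2\lesssim b^2+\Phi$, because $J_{ss}=0$. Maximizing over $s$ gives

$$Q^2\lesssim b^2+\delta^2Q^2+b^{1/2}Q^{3/2}.$$

For small $\delta$ this forces $Q\lesssim b$. Since $\delta\le L\kappa$, inequality (8) now gives $\mathbb E\Phi\lesssim\kappa^2b^2$. ∎

### B.3. Completing the proof

Part (a) follows from Lemma 1(iv) and Lemma 2. Replacing $\mu_s(y)$ by $\mu_s(y^{s\to x_0})$ changes $e_s$ by at most the absolute difference of these two locations. By Lemma 1(i), that difference is $O(|R_{ss}|+\delta\chi_s)$.

For (b), let $y'=y^{t\to x'}$, and apply Lemma 1 with $r=t$. Put $v(\mu)=\ell_s(x,\mu)-\ell_s(y_s,\mu)$. Then

$$K_{st}(x,x')=v(\mu'_s)-v(\mu_s)+O\big(e_s(y)+e_s(y')\big).$$

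By Lemma 1(i),

$$v(\mu'_s)-v(\mu_s)=a_s(x)h_s+O(\kappa h_s^2)=a_s(x)a_t(x')R_{st}+O(\kappa\chi_t).$$

It remains to bound $e_s(y')$. The diagonal of $\Delta$ has Euclidean norm $O(\kappa)$. So (3) gives $\|R'_s-R_s\|_2\lesssim\|R_s\|_\infty$, and hence $\|R'_s\|_4\lesssim\|R_s\|_4$. It also gives

$$|R'_{ss}-R_{ss}|=\Big|\sum_wR_{ws}\Delta_wR'_{ws}\Big|\lesssim\kappa\chi_s.$$

Lemma 1(iv), applied at $y'$, now shows that $e_s(y')\lesssim|R_{ss}|+\kappa\chi_s$. Altogether,

$$\|K_{st}-J_{st}a_s\otimes a_t\|_\infty\lesssim|R_{st}-J_{st}|+|R_{ss}|+\kappa(\chi_s+\chi_t).$$

Lemma 2 completes the proof. ∎

## C. Proof of Theorem 2

Constants here depend only on the family, $c_1$, $c_2$ and $U$. Put $\beta=d^{-1/2}$ and $\iota=\operatorname{Inc}(\mathbb P)$.

### C.1. Part (a)

We may assume that $\iota\le\beta$.

**Step 1: Test functions.** Identify the dual of $\mathcal V$ with the vectors whose entries sum to zero. On the set of regular parameters, choose smooth dual vectors $f(\mu)$ and $g(\mu)$ such that

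$$f\cdot\dot\ell=0,\quad f\cdot\dot\ell^2=1,\qquad g\cdot\dot\ell=g\cdot\dot\ell^2=0,\quad g\cdot\ddot\ell=1.$$

Let $\psi:\mathcal V\to[0,1]$ be smooth and equal to 1 on $U$, with compact support $U'$ on which $\nu$ takes regular values. Define

$$\tilde f(z)=\psi(z)f(\nu(z)),\qquad\Psi_f(z)=\tilde f(z)\cdot\big(z-\lambda(\nu(z))\big),$$

extended by zero outside $U'$. Define $\tilde g$ and $\Psi_g$ in the same way.

The smooth map $z\mapsto z-\lambda(\nu(z))$ vanishes on $\Gamma$, so it is $O(\operatorname{dist}(z,\Gamma))$ on bounded sets. Since $f\cdot\dot\lambda=0$, we get

$$|\Psi_f(z)|+\|\nabla\Psi_f(z)-\tilde f(z)\|\lesssim\operatorname{dist}(z,\Gamma).\tag{9}$$

The same holds for $g$. Differentiating $\Psi_g(\lambda(\mu))=0$ twice gives $\nabla^2\Psi_g[\dot\lambda,\dot\lambda]=-\psi$ on $\Gamma$. Hence, for $z\in U'$,

$$\nabla^2\Psi_g(z)\big[\dot\lambda(\nu(z)),\dot\lambda(\nu(z))\big]=-\psi(z)+O(\operatorname{dist}(z,\Gamma)).\tag{10}$$

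Write $f_s=\tilde f(\Lambda_s)$, $g_s=\tilde g(\Lambda_s)$ and $\psi_s=\psi(\Lambda_s)$. Set

$$\sigma_t^g=\frac{g_t(Y_t)}{\mathbb P(Y_t\mid Y_{\setminus t})},\qquad S_s^g=\sum_{t\sim s}\sigma_t^g,$$

and likewise for $f$. The variables $\sigma_t^g$ are bounded, and for any function $Z$,

$$\mathbb E[Z\sigma_t^g]=\mathbb E\sum_{x'}g_t(x')Z(Y^{t\to x'}).$$

For $s\ne t$, changing $Y_t$ to $x'$ adds $K(\cdot,x')$ to $\Lambda_s$, where $K=K_{st}$. Taylor's theorem, (S-1) and (9) give

$$\mathbb E[\Psi_f(\Lambda_s)\sigma_t^g]=\mathbb E[f_s^\top Kg_t]+\tfrac12\mathbb E\sum_{x'}g_t(x')\nabla^2\Psi_f(\Lambda_s)[K(\cdot,x'),K(\cdot,x')]+O(\beta\mathbb E\xi_s+\beta^3).\tag{11}$$

This formula holds with either of $f,g$ in either role.

**Step 2: An obstruction on each edge.** The quadratic term in (11) vanishes outside the event $\mathcal A=\{\Lambda_s,\Lambda_t\in U'\}$. Let

$$\xi^*=\max_{x'}\xi_s(Y^{t\to x'})+\max_x\xi_t(Y^{s\to x}).$$

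Conditional probabilities corresponding to points of $U'$ are bounded below. Therefore $\mathbb E[\xi^*\mathbb 1_{\mathcal A}]\lesssim\mathbb E\xi_s+\mathbb E\xi_t$.

On $\mathcal A$, the points $\Lambda_s$ and $\Lambda_s+K(\cdot,x')$ lie within $O(\xi^*)$ of their images under $\lambda\circ\nu$. Their $\nu$-values differ by some $\alpha(x')=O(\beta)$. Put $\hat a_s(x)=\dot\ell(x,\nu(\Lambda_s))-\dot\ell(Y_s,\nu(\Lambda_s))$. Since $K(Y_s,x')=0$, we obtain

$$K(x,x')=\hat a_s(x)\alpha(x')+O(\xi^*+\beta^2).$$

By symmetry, $K(x,x')=\alpha'(x)\hat a_t(x')+O(\xi^*+\beta^2)$ with $\alpha'=O(\beta)$. Compare these formulas at an $x$ where $|\hat a_s(x)|$ is largest, and hence bounded below. This shows that

$$K=\rho\,\hat a_s\otimes\hat a_t+O(\xi^*+\beta^2),\qquad\rho=O(\beta).\tag{12}$$

Substituting (12) in the quadratic term of (11) costs $O(\beta\xi^*+\beta^3)$. What remains is zero, because $g_t\cdot\hat a_t^2=0$.

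Now apply (11) to $\mathbb E[\Psi_g(\Lambda_t)\sigma_s^f]$. Its linear term is the same. Since $f_s\cdot\hat a_s^2=\psi_s$, equation (10) shows that its quadratic term is $-\frac12\mathbb E[\rho^2\psi_s\psi_t]$, up to errors of the same order. Also, (12) gives $\|K\|_\infty^2\le\rho^2+O(\beta\xi^*+\beta^3)$ on $\mathcal A$.

Subtract the two expansions, sum over $t\sim s$, and average over $s$. By (S-2),

$$\frac1p\sum_s\mathbb E\big[\Psi_f(\Lambda_s)S_s^g-\Psi_g(\Lambda_s)S_s^f\big]\ge\frac{c_1}2-O(\sqrt d\,\iota+\beta).\tag{13}$$

**Step 3: The size of the sums.** Let $t\ne r$. Let $\pi(x,x')$ be the conditional law of $(Y_t,Y_r)$ given the other variables, with margins $\pi_1,\pi_2$. The conditional expectation of $\sigma_t^g\sigma_r^g$ is

$$\sum_{x,x'}\tilde g\big(\Lambda_t(Y^{r\to x'})\big)(x)\ \tilde g\big(\Lambda_r(Y^{t\to x})\big)(x')\ \frac{\pi_1(x)\pi_2(x')}{\pi(x,x')}.$$

The logarithm of the last factor is $O(\beta)$. It equals $-K_{tr}(x,x')$ plus a function of $x$ and a function of $x'$. The first factor is $g_t(x)+O(\beta)$ and sums to zero over $x$. The second is $g_r(x')+O(\beta)$ and sums to zero over $x'$.

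Expanding, the sum is $-g_t^\top K_{tr}g_r+O(\beta^2)$. By (11),

$$\mathbb E[\sigma_t^g\sigma_r^g]=-\mathbb E[\Psi_g(\Lambda_t)\sigma_r^g]+O(\beta\mathbb E\xi_t+\beta^2).$$

Also $\mathbb E[\Psi_g(\Lambda_t)\sigma_t^g]=0$. Put $S^2=p^{-1}\sum_s\mathbb E(S_s^g)^2$. Summing over $t,r\sim s$, averaging over $s$, and using (9) and Cauchy–Schwarz gives

$$S^2\lesssim d+d\iota S+d^2(\beta\iota+\beta^2)\lesssim d+\sqrt d\,S.$$

Thus $S\lesssim\sqrt d$. The same argument applies to $f$.

By (9), the left side of (13) is now $O(\sqrt d\,\iota)$. For large $d$, this gives $\iota\gtrsim d^{-1/2}$. ∎

### C.2. Part (b)

By the Hammersley–Clifford theorem, $\mathbb P$ has only node and edge potentials. Write $\vartheta_{st}$ for the edge potentials, and let $k_{st}=\max_y\|K_{st}\|_\infty\le c_2\beta$.

Let $\mathcal F_s$ be generated by all variables other than the neighbors of $s$. Those neighbors are pairwise non-adjacent. So, given $\mathcal F_s$, they are independent, and each of their $\Lambda_t$ is determined. Moreover,

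$$\Lambda_s=\text{constant}+\sum_{t\sim s}\vartheta_{st}(\cdot,Y_t).$$

The range of the $t$th summand has diameter $k_{st}$ in $\mathcal V$. Put

$$W_s=\sum_{t\sim s}k_{st}^2\,\mathbb 1\{\Lambda_t\in U\}\le c_2^2.$$

In any fixed Euclidean norm, the conditional total variance of $\Lambda_s$ is $\gtrsim W_s$ and $\lesssim1$.

We claim that for every $\alpha>0$ there are $\gamma>0$ and $d_0$ such that, if $d\ge d_0$ and $W_s\ge c_1/4$, then

$$\mathbb P(\Lambda_s\in U,\ \xi_s\le\gamma\mid\mathcal F_s)\le\alpha.$$

Otherwise, take a sequence of violating conditional laws with $d\to\infty$ and $\gamma\to0$. Their variances are bounded, and they give mass more than $\alpha$ to $U$. So their means are bounded. By the Lindeberg theorem, a subsequence converges to a Gaussian with nonzero covariance. By the portmanteau theorem, this Gaussian gives mass at least $\alpha$ to the compact set $U\cap\Gamma$.

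A Gaussian of rank at least two gives no mass to a smooth curve. If the rank is one, some line meets $U\cap\Gamma$ in infinitely many points. At an accumulation point, both $\dot\lambda$ and $\ddot\lambda$ are parallel to that line, contrary to regularity. This proves the claim.

Take $\alpha=c_1/(4c_2^2)$. Condition (S-2) gives

$$c_1\le\frac1p\sum_s\mathbb E\big[W_s\mathbb 1\{\Lambda_s\in U\}\big]\le\frac{c_1}2+\frac{c_2^2}p\sum_s\mathbb P(\xi_s>\gamma).$$

Hence $\iota^2\ge\gamma^2c_1/(2c_2^2)$. ∎

## D. Proof of Theorem 3

Conditions (C-1) and (C-2) are preserved by shifting $\mu$, and by adding the same linear function of $\mu$ to $\ell$ and $A$. So we may assume that $0$ is regular and that $T=\dot\ell(\cdot,0)$ has mean zero under $q(\cdot\mid0)$. Then $|T|\le1$, and its variance $I_0$ is positive. Let $U$ be a small closed ball about $\lambda(0)$.

Marcus et al. (2015) proved that every $d$-regular bipartite graph has a signed adjacency matrix of norm at most $2\sqrt{d-1}$. Let $J$ be $\tau/\sqrt d$ times this matrix. Then $\|J\|\le2\tau$ and $b=\tau^2/\sqrt d$. Theorem 1 applies for small $\tau\le1/4$, and gives the bound on $\operatorname{Inc}(\mathbb P_J)$. Below, implied constants depend only on the family.

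**Condition (S-1) and part (b).** In (1) and (2), replace $\ell_s(y_s,\cdot)$ by $(1-v_1)\ell_s(y_s,\cdot)+v_1\ell_s(x,\cdot)$, where $v_1\in[0,1]$. Interpolate at $t$ in the same way, using $v_2$ and $x'$. Differentiation gives

$$\partial_{v_1}H=\ell_s(x,\mu_s)-\ell_s(y_s,\mu_s),\qquad\partial_{v_2}\mu_s=R_{st}\big(\dot\ell_t(x',\mu_t)-\dot\ell_t(y_t,\mu_t)\big).$$

Since $K_{st}(x,x')=\iint\partial_{v_1}\partial_{v_2}H$, we obtain

$$\|K_{st}\|_\infty\le\sup_D\sum_{k\ge1}\big|(J(DJ)^{k-1})_{st}\big|,$$

where $D$ ranges over diagonal matrices with $\|D\|\le1$.

The terms with $k\ge\log_2d$ sum to at most $2/d$. For smaller $k$, the ball of radius $k$ about $s$ is a tree, whose adjacency matrix has norm at most $2\sqrt d$.

Let $i=1$ if $s\sim t$, and $i=2$ otherwise. A walk from $s$ to $t$ in this tree must cross the first $i$ edges of the path between them. Splitting at the first crossing times shows that there are at most $k^i(2\sqrt d)^{k-i}$ such walks of length $k$. Therefore

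$$\|K_{st}\|_\infty\le(\tau/\sqrt d)^i\sum_{k\ge i}k^i(2\tau)^{k-i}+\frac2d\lesssim d^{-i/2}.$$

**Condition (S-2).** Equation (1) gives $\|\mu\|_2\le2\tau(\sqrt p+\|\mu\|_2)$, so $\|\mu\|_2\le4\tau\sqrt p$. Also,

$$\|\Lambda_s-\lambda(0)\|_{\rm osc}\le e_s+|\mu_s|.$$

Draw an oriented edge $(s,t)$ uniformly and independently of $Y$. By Theorem 1(a) and Markov's inequality, with probability $1-O(\tau^2)$ we have $\Lambda_s,\Lambda_t\in U$ and $|\mu_s|,|\mu_t|\le1$. On this event, $\|a_s\otimes a_t\|_\infty\ge c'$ for a constant $c'>0$.

By Theorem 1(b), the probability that $\|K_{st}-J_{st}a_s\otimes a_t\|_\infty$ exceeds $c'\tau/(2\sqrt d)$ is $O(\tau^2)$. For small $\tau$, condition (S-2) follows with $c_1=(c'\tau)^2/8$.

**Part (c).** Put

$$\sigma_t=T(Y_t)-\mathbb E[T(Y_t)\mid Y_{\setminus t}],\qquad S_s=\sum_tJ_{st}\sigma_t.$$

Two distinct neighbors $t,r$ of $s$ are non-adjacent. By (b), changing $Y_t$ changes $\sigma_r$ by $O(1/d)$, so $|\mathbb E\sigma_t\sigma_r|\lesssim1/d$. Thus $\mathbb ES_s=0$ and $\mathbb ES_s^2\lesssim\tau^2$.

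Resample coordinate $t$. Lemmas 1(i) and 2 give

$$\mathbb E[\sigma_t\tanh\mu_s]=\mathbb E\big[\sigma'_t(\tanh\mu'_s-\tanh\mu_s)\big]=J_{st}\,\mathbb E\big[\operatorname{sech}^2(\mu_s)\,a_t(Y'_t)\,\sigma'_t\big]+O(b).$$

Given $Y$, the mean of $a_t(Y'_t)\sigma'_t$ is the covariance of $\dot\ell(\cdot,\mu_t)$ and $T$ under $\mathbb P_J(\cdot\mid Y_{\setminus t})$. This covariance is bounded, and equals $I_0+O(|\mu_t|+e_t)$. Multiplying by $J_{st}$, summing over $t$, and averaging over $s$ yields

$$\frac1p\sum_s\mathbb E[S_s\tanh\mu_s]=\tau^2I_0+O(\tau^3).$$

For a small fixed $\tau$, Cauchy–Schwarz now gives $p^{-1}\sum_s\operatorname{Var}(\tanh\mu_s)\gtrsim\tau^2$. ∎
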